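\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mdef}[thm]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{x_\star}
\newcommand{\ys}{y_\star}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rnd}{round}

\title{Signal Recovery with Generative Network Priors\\ of Arbitrary Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
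Known guarantees for efficient compressed sensing with a Gaussian ReLU generative network require every layer to be much wider than the latent code. We prove that no condition on the widths is needed. Consider a network of depth $d$ with $N$ neurons whose narrowest layer has width $r$. A polynomial-time algorithm recovers every signal in its range, exactly and stably, from $r\cdot\mathrm{poly}(d,\log N)$ Gaussian measurements. The widths may shrink, stay constant, oscillate or grow slowly, and the number of measurements may be far below the latent dimension. The linear dependence on $r$ is optimal. Such networks are in general not invertible, and the algorithm does not look for the latent code. It moves an estimate forward through the hidden layers. On a long stretch of layers the ReLUs shrink its error by themselves. On a short stretch, a fixed fraction of the error falls in a known subspace of low dimension, where the measurements can correct it.
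\end{abstract}

\section{Introduction}

In compressed sensing with a generative prior one observes
\[
b=A\ys+\eta,\qquad \ys=G(\xs),
\]
where $A\in\R^{m\times n}$ with $m\le n$, the vector $\eta$ is noise, and
\begin{equation}\label{eq:G}
G(x)=\relu(W_d\cdots\relu(W_2\,\relu(W_1x)))
\end{equation}
is a known network with $W_i\in\R^{n_i\times n_{i-1}}$, $n_0=k$ and $n_d=n$. The goal is to estimate $\ys$. Bora et al.\ \cite{bora} showed that $O(kd\log N)$ Gaussian measurements suffice, where $N$ counts the neurons. Their estimator is the global minimizer of a nonconvex function, and for worst-case weights even inverting $G$ is NP-hard \cite{lei}.

Efficient algorithms are known for Gaussian weights, under conditions on the widths. Hand and Voroninski \cite{hv} and Huang et al.\ \cite{huang} assumed $n_i\ge n_{i-1}\log n_{i-1}\cdot\mathrm{poly}(d)$. Daskalakis et al.\ \cite{drz} removed the logarithm. Practical generators do not expand in this way, and relaxing the assumption was listed as an open problem in \cite{ongie}. Joshi et al.\ \cite{joshi} allowed contractive layers when $n_i\gtrsim5^ik$ and $m\gtrsim2^dk$. Cocola \cite{cocola} asked whether giving up expansivity must cost a factor exponential in the depth, and proved that, up to logarithms,
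\begin{equation}\label{eq:old}
n_i\ge k\cdot\mathrm{poly}(d)\quad\text{for all } i\ge1,\qquad m\ge k\cdot\mathrm{poly}(d)
\end{equation}
suffice. In other directions, \cite{aubin,pandit} describe message passing asymptotically at fixed depth and proportional widths, and \cite{scott} bounds the number of measurements for exact recovery with a sigmoid output when the input layer is the narrowest.

Condition \eqref{eq:old} still asks for a large expansion at the first layer, which no later layer may undo. It excludes bottlenecks, and it excludes networks that grow gradually, for instance by doubling every few layers. Some condition of this kind is needed to recover $\xs$, which is how the guarantees of \cite{huang,drz,joshi,cocola} proceed. The problem, however, only asks for $\ys$.

\subsection{Our contributions}

We remove the width assumption altogether, and the cost in the depth remains polynomial.

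\begin{thm}[Informal version of Theorem \ref{thm:main}]
Let $n_0,\dots,n_d$ be any positive integers, with minimum $r$ and sum $N$. Let $A$ and the $W_i$ be independent Gaussian matrices, and let $m\ge r\cdot\mathrm{poly}(d,\log N)$. With high probability, for all $\xs$ and all small enough $\eta$, Algorithm 1 runs in time $\mathrm{poly}(N)$ and returns $\hat y$ with $\|\hat y-G(\xs)\|=O(\|\eta\|)$.
\end{thm}

To our knowledge this is the first efficient guarantee that covers every architecture of the form \eqref{eq:G}. It does not follow by applying \cite{cocola} from a hidden layer onwards. That would require a layer much narrower than all later ones, and a gradually growing network has none (Appendix \ref{app:example}).

The algorithm keeps an estimate of the direction of the true activations at some layer $j$, with error at most $\theta$. The layers after $j$ behave like a single layer of width $\omega\approx(\sum_{i>j}1/n_i)^{-1}$. In each round we advance to a layer $j'$ where this effective width is larger by a big constant factor. There are two cases.
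\begin{itemize}
\item If $j'-j>1/\theta$, the ReLUs between $j$ and $j'$ reduce the error by a constant factor.
\item Otherwise a fixed fraction of the error is transported linearly. The Jacobian concentrates this part in a known subspace of dimension $O(\omega)$. The layers after $j'$ are wide compared with that subspace, so the measurements reveal a correction.
\end{itemize}
Thus a constant factor in width buys a constant factor in accuracy. Once $\theta\le1/\mathrm{poly}(d,\log N)$, a convex program does better and turns $\theta$ into $\theta^{1.05}$ at the same price. After $O(\log d+\log\log N)$ rounds we know all but a few of the remaining ReLU signs, and least squares finishes the recovery.

Several ingredients come from earlier work. Optimizing over hidden layers was proposed in \cite{ilo,surgery}. The contraction of angles follows from the formulas in \cite{cho,hv}. The sum $\sum1/n_i$ governs the fluctuations of deep Jacobians in \cite{hanin}, and Lemma \ref{lem:subspace} is a finite form of Newman's computation of Lyapunov exponents \cite{newman}. Correcting only the leading directions of a Jacobian is a familiar device in data assimilation \cite{trevisan}. We round the iterates to limit their dependence on later weights, as in adaptive data analysis \cite{dwork}, using a variant of Maurey's method \cite{pisier}. From \cite{cocola} we take the principle that a layer needs to concentrate only on the vectors that reach it.

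\subsection{Organization of the paper}

Section \ref{sec:prelim} fixes notation and Section \ref{sec:alg} gives the algorithm. Section \ref{sec:det} states deterministic conditions under which it succeeds. Section \ref{sec:rand} shows that Gaussian networks of any widths meet them. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bar x=x/\|x\|$, and $P_V$ for the orthogonal projection onto $V$. Put
\[
r=\min_{0\le i\le d}n_i,\qquad N=\sum_{i=0}^dn_i,\qquad L=(d+1)\log(2N).
\]
Let $c_1=2^{-30}$ and $q=1-c_1^2/8$. We use small universal constants $\eps\le10^{-3}$ and $\eps_0$, and large universal constants $C_1,K,C_2,C_3,C_4$. They are chosen in this order, each depending only on the earlier ones. Unnumbered constants $c,C$ depend on none of them unless we say so. Throughout,
\begin{equation}\label{eq:m}
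rL^{C_4}\le m\le n.
\end{equation}
In particular $N$ is large, and $L\ge3(d+1)$.

We treat the measurements as one more layer, with $W_{d+1}=\sqrt2A$ and $n_{d+1}=m$. Let $G_{j,i}:\R^{n_j}\to\R^{n_i}$ be the ReLU network with weights $W_{j+1},\dots,W_i$, and let $\cF_j$ be the $\sigma$-field generated by $W_1,\dots,W_j$.

A unit vector $u\in\R^{n_j}$ has the \emph{trajectory} $h_i=G_{j,i}(u)$, $j\le i\le d+1$. Let $z_i=W_ih_{i-1}$, let $D_i=\mathrm{diag}(z_i>0)$, and let $P_i$ project onto $h_i^\perp$. For $j\le l\le i$ set
\[
\Lambda_{l,i}=D_iW_i\cdots D_{l+1}W_{l+1},\qquad J_{l,i}=P_i\Lambda_{l,i},\qquad \Lambda_{l,l}=I.
\]
Since $\Lambda_{l,i}h_l=h_i$, we have $J_{l,i}h_l=0$ and $J_{j,i}=J_{l,i}J_{j,l}$. If $h_i\ne0$, then $P_iD_i$ is an orthogonal projection of rank $f_i=\operatorname{tr}D_i-1$.

Given a second unit vector $u^*\in\R^{n_j}$, define $h_i^*$ and $z_i^*$ in the same way, and put
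\[
u_i^*=h_i^*/\|h_i^*\|,\qquad\delta_i=h_i^*-h_i,\qquad\nu_i=h_i^*-D_iz_i^*.
\]
Then $\delta_i=D_iW_i\delta_{i-1}+\nu_i$, so
\begin{equation}\label{eq:expand}
\delta_i=\Lambda_{j,i}\delta_j+\sum_{j<l\le i}\Lambda_{l,i}\nu_l.
\end{equation}
Neuron $a$ of layer $l$ \emph{flips} if exactly one of $z_{l,a},z^*_{l,a}$ is positive. The vector $\nu_l$ is supported on the flips, and at a flip
\begin{equation}\label{eq:flip}
\nu_{l,a}=|z^*_{l,a}|,\qquad|z_{l,a}|+|z^*_{l,a}|=|(W_l\delta_{l-1})_a|.
\end{equation}

\section{Problem statement and recovery algorithm}\label{sec:alg}

\begin{center}
\fbox{\begin{tabular}{rl}
\textbf{Given:}&a network $G$ as in \eqref{eq:G}, of any widths, a matrix $A$, and $b=AG(\xs)+\eta$.\\
\textbf{Estimate:}&$\ys=G(\xs)$.
\end{tabular}}
\end{center}

\subsection{The schedule}

Call layer $j$ \emph{$(\theta,\omega,g)$-admissible} if
\begin{equation}\label{eq:adm}
\sum_{i=j+1}^{d+1}\frac{(1+\theta(i-j))^{40}}{n_i}\le\frac1\omega\qquad\text{and}\qquad n_i\ge g\omega\quad\text{for all }i>j.
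\end{equation}
Let $\theta_*=L^{-C_2}$ and $\theta_0=\sqrt2$. Index $t$ is \emph{coarse} if $\theta_t>\theta_*$ and \emph{fine} otherwise. Set
\[
(\theta_{t+1},g_t)=\begin{cases}(q\theta_t,\ 1)&t\text{ coarse},\\ (\theta_t^{1.05},\ \log(1/\theta_t))&t\text{ fine},\end{cases}
\qquad\omega_t=K^trL^{C_3},\qquad R_t=\lceil C_1g_t\omega_t\rceil.
\]
Let $T$ be the first index with $\theta_T\le\min(\theta_*,N^{-20})$. For $t\le T$ let $j_t\ge0$ be the first $(\theta_t,\omega_t,g_t)$-admissible layer. The schedule depends only on the dimensions. We take $C_2$ so large that, for fine $t$, each of $L$, $g_t$, $9R_t/\omega_t+1$ and the absolute constants that we meet is at most $\theta_t^{-\eps}$.

Round $t<T$ is \emph{long} if $\theta_t(j_{t+1}-j_t)>1$ and \emph{short} otherwise. Fine rounds are short.

\begin{lemma}\label{lem:schedule}
The following hold, with $C$ depending on the constants up to $C_2$.
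\begin{enumerate}
\item[(i)] $T\le C\log L$, $g_T\le CL$, and $j_0\le\dots\le j_T\le d$. Some layer $i\le j_0$ has width $r$.
\item[(ii)] In a short round, either $n_i\le8R_t$ for some $i\in[j_t,j_{t+1}]$, or $\sum_{j_t<i\le j_{t+1}}1/n_i\ge4^{-41}/\omega_t$.
\item[(iii)] Some layer in $[j_T,d]$ has width at most $CL\omega_T$.
\end{enumerate}
\end{lemma}

\subsection{One round}

Round $t$ maps a unit vector $u=u_t\in\R^{n_{j_t}}$ to a unit vector $u_{t+1}\in\R^{n_{j_{t+1}}}$. Within a round we drop the index $t$, and write $j=j_t$, $j'=j_{t+1}$ and $\theta'=\theta_{t+1}$. The measurements enter through $o=\overline{\relu(b)}$. Bases, subspaces and ties are chosen by fixed rules.

Let $x$ lie in a subspace $V$ of dimension at most $9R$. We form $\rnd(x;V,\gamma)$ by rounding the orthonormal coordinates of $x$ toward zero to multiples of $\gamma/\sqrt{9R}$. This moves $x$ by at most $\gamma$. By a volume comparison,
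\begin{equation}\label{eq:lattice}
\text{a ball of radius $\varrho$ contains at most $(C+C\varrho/\gamma)^{9R}$ of the possible outputs.}
\end{equation}

In a short round we define a subspace $V\subset h_{j'}^\perp$ with $\dim V\le8R$. If some layer in $[j,j']$ has width at most $8R$, let $V=\range J_{j,j'}$. Otherwise let $V=J_{j,j'}U$, where $U$ is an $R$-dimensional subspace of $u^\perp$ determined by $u$.

\paragraph{Long round.} Set $u_{t+1}=\bar h_{j'}$.

\paragraph{Short coarse round.} Compute $\gamma=P_VJ_{j',d+1}^{\top}o$ and $v=\rnd(\bar\gamma;V,\eps)$, with $v=0$ if $\gamma=0$. Let $u_{t+1}$ be the normalization of $\bar h_{j'}+c_1\theta v$.

\paragraph{Fine round.} For $l>j$ let $S_l$ consist of the $\lfloor\omega/(d+1)\rfloor$ neurons of layer $l$ with the smallest $|z_{l,a}|$. Guided by \eqref{eq:expand}, define linear maps of $w=(v,w_{j+1},\dots,w_{d+1})\in V\times\prod_{l>j}\R^{n_l}$ by
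\[
M_iw=J_{j',i}v+\sum_{j<l\le i}J_{l,i}w_l,\qquad j'\le i\le d+1.
\]
Use orthonormal coordinates on $V$. Write $w=w'+w''$, where $w'$ holds the coordinates in $V$ and in the sets $S_l$, and $w''$ holds the others. There are at most $9R$ coordinates of the first kind. With $\beta=\theta^{1.08}/\sqrt\omega$, let
\[
\cK=\{w:\|w'\|\le1,\ \|w''\|_1\le\beta\omega/L\},\qquad\cN=\{w\in2\cK:\text{all coordinates lie in }\beta\mathbb Z\}.
\]
We discretize $w\in\cK$ as follows. Consider the random vector $\tilde w$ obtained by rounding each coordinate, independently and without bias, to an adjacent multiple of $\beta$. Fix its coordinates one at a time, never increasing the conditional expectation of
\[
\Psi=\theta^{-2.15}\sum_{i\in\{j',d,d+1\}}\|M_i(\tilde w-w)\|^2+\frac{L}{2\beta\omega}\|\tilde w''\|_1.
\]
Call the result $\tilde w$, and replace it by $0$ if it is not in $\cN$.

The round finds $w\in\cK$ that minimizes $\big\|M_{d+1}w-\|h_{d+1}\|P_{d+1}o\big\|$ up to an additive error $\theta^2$, and computes $\tilde w$. With $V'$ the space of all vectors $M_{j'}w'$, put
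\[
p=\rnd\big(M_{j'}\tilde w';V',\theta'\|h_{j'}\|/4\big)+M_{j'}\tilde w'',
\]
and replace $p$ by $0$ if $\|p\|>\|h_{j'}\|$. Let $u_{t+1}$ be the normalization of $h_{j'}+p$. The round also records the subspace $E_t=\mathrm{span}(h_d,M_d\tilde w)\subset\R^n$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1.} Start with the list of subspaces $\{\{0\}\}$. Perform steps 1 and 2 twice, with $u_0$ equal to the first basis vector of $\R^{n_{j_0}}$ and to its negative. Abandon a run if it has to normalize $0$.
\begin{enumerate}
\item Run rounds $t=0,\dots,T-1$, adding each recorded $E_t$ to the list.
\item Using the trajectory of $u_T$, and the sets $S_l$ defined with $\omega=\omega_T$, add
\[
E_T=\range\Lambda_{j_T,d}+\sum_{j_T<l\le d}\Lambda_{l,d}\R^{S_l}.
\]
\item Return a minimizer $\hat y$ of $\|Ay-b\|$ over the union of the listed subspaces.
\end{enumerate}
\end{minipage}}
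\end{center}

The algorithm uses linear algebra and $O(T)$ convex programs of size $O(N)$, solved to accuracy $1/\mathrm{poly}(N)$. It takes $\mathrm{poly}(N)$ arithmetic operations and does not need the noise level.

\section{Recovery guarantees under deterministic conditions}\label{sec:det}

The iterates depend on all the weights. Because of the rounding, however, they range over small sets that depend only on the layers already passed. Our conditions concern these sets.

Call $u'$ a \emph{successor} of $u$ in round $t$ if it results from the update formula for some choice of the discrete data. In a short coarse round these data are a grid point $v$ in the unit ball of $V$. In a fine round they are a grid point of $V'$ and a vector $M_{j'}\tilde w''$ with $\tilde w\in\cN$. The set of successors is determined by $u$ and $W_{j+1},\dots,W_{j'}$.

Let $\cU$ be a set of unit vectors that approximates every unit vector in $\range G_{0,j_0}$ to within $\theta_T^2N^{-d-2}$. Let $\cX_0$ be the set of pairs $(u_0,u^*)$ with $u_0$ one of the two starting points, $u^*\in\cU$ and $\|u_0-u^*\|\le\theta_0$. Inductively, let
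\[
\cX_{t+1}=\{(u',u^*_{j_{t+1}}):\ (u,u^*)\in\cX_t,\ u'\text{ a successor of }u,\ \|u'-u^*_{j_{t+1}}\|\le\theta_{t+1}\}.
\]

\begin{lemma}\label{lem:count}
Let $s_t=\eps_0g_t\omega_t$.
\begin{enumerate}
\item[(i)] The range of $G$ is covered by an $\cF_d$-measurable family $\mathcal R$ of at most $e^{rL}$ subspaces of dimension at most $r$. One can choose $\cU$ to be $\cF_{j_0}$-measurable with $\log|\cU|\le CrL$, where $C$ depends on the constants up to $C_2$.
\item[(ii)] With this choice, $\cX_t$ is $\cF_{j_t}$-measurable and $\log|\cX_t|\le s_t/2$.
\item[(iii)] For every $A$ and $b$, the listed subspaces belong to one $\cF_d$-measurable family $\mathcal E$. Their dimensions and $\log|\mathcal E|$ are at most $rL^C$, where $C$ depends on the constants up to $C_3$.
\end{enumerate}
\end{lemma}

\begin{mdef}
The pair $(G,A)$ satisfies the \textbf{Range Condition} if the following hold.
\begin{enumerate}
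\item[(R1)] For $i>j_0$ and $u^*\in\cU$ we have $\|W_i\|\le N$ and $\frac12\le\|G_{j_0,i}(u^*)\|\le2$.
\item[(R2)] For $l>j_0$, $u^*\in\cU$ and $\tau>0$, at most $\max(\sigma,8\tau n_l)$ entries of $W_lu^*_{l-1}$ lie in $[-\tau,\tau]/\sqrt{n_l}$. Here $\sigma=\omega_0/(4(d+1))$.
\item[(R3)] For $E\in\mathcal E$, $F\in\mathcal R$ and $y\in E+F$ we have $\frac12\|y\|\le\|Ay\|\le2\|y\|$.
\end{enumerate}
\end{mdef}

\begin{mdef}
The pair $(G,A)$ satisfies the \textbf{Window Condition} if the following hold for all $t\le T$ and $(u,u^*)\in\cX_t$.
\begin{enumerate}
\item[(W1)] For $j\le i\le d+1$, the norms $\|h_i\|$ and $\|h_i^*\|$ lie in $[e^{-\eps g},e^{\eps g}]$, and
\[
\|\delta_i\|\le e^{\eps g}\theta,\qquad\|\bar h_i-u_i^*\|\le\frac{e^{\eps g}\theta}{1+\theta(i-j)/10}.
\]
For $i>j$, also $\|h_i\|\le2\|h_{i-1}\|$ and $\|W_i\delta_{i-1}\|\le2\|\delta_{i-1}\|$.
\item[(W2)] In a short coarse round:
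\begin{enumerate}
\item[(a)] if $\|u-u^*\|>\theta/2$, then $\|P_Vu^*_{j'}\|\ge c_1\theta$;
\item[(b)] $\|J_{j',d+1}P_V\|\le4$, and $\|\rho^{-1}P_VJ_{j',d+1}^{\top}u^*_{d+1}-P_Vu^*_{j'}\|\le4\eps\theta$ for some $\rho\ge L^{-40}$.
\end{enumerate}
\item[(W3)] In a fine round $t<T$:
\begin{enumerate}
\item[(a)] every column of every $M_i$ has norm at most $\theta^{-\eps}$;
\item[(b)] some $w^*\in\cK$ satisfies $\|M_iw^*-P_ih_i^*\|\le\theta^{1.2}$ for all $i\ge j'$;
\item[(c)] for $w\in\cN-\cN$ we have $\|M_{j'}w\|\le\theta^{-\eps}\|M_{d+1}w\|$ and $\|M_dw\|\le4\|M_{d+1}w\|$.
\end{enumerate}
\end{enumerate}
\end{mdef}

Unlike the weight distribution conditions of \cite{hv,cocola}, these conditions do not force $G$ to be injective.

\begin{thm}\label{thm:det}
Assume \eqref{eq:m}, the Range Condition and the Window Condition. For all $\xs\in\R^k$ and $\eta\in\R^m$, the output of Algorithm 1 satisfies
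\begin{equation}\label{eq:result}
\|\hat y-\ys\|\le\begin{cases}C\|\eta\|&\text{if }\|\eta\|\le L^{-C_4}\|\ys\|,\\ 8L^{C_4}\|\eta\|&\text{otherwise.}\end{cases}
\end{equation}
\end{thm}

\section{Recovery guarantees under probabilistic assumptions}\label{sec:rand}

\noindent\textbf{Assumption A.} The matrix $A$ is independent of $G$, has i.i.d.\ $\mathcal N(0,1/m)$ entries, and satisfies \eqref{eq:m}.

\medskip\noindent\textbf{Assumption B.} The matrices $W_1,\dots,W_d$ are independent, and $W_i$ has i.i.d.\ $\mathcal N(0,2/n_i)$ entries.

\medskip
The variances in Assumption B are only a convenience, since rescaling a layer does not change the range of $G$.

\begin{lemma}\label{lem:random}
Under Assumptions A and B, the Range Condition and the Window Condition both hold with probability at least $1-e^{-rL}$.
\end{lemma}

\begin{thm}\label{thm:main}
Let $d\ge1$ and let $n_0,\dots,n_d$ be arbitrary positive integers, with minimum $r$ and sum $N$. Suppose that Assumptions A and B hold, so that
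\[
m\ge r\big((d+1)\log(2N)\big)^{C_4}.
\]
With probability at least $1-(2N)^{-r(d+1)}$, the output of Algorithm 1 satisfies \eqref{eq:result} simultaneously for all $\xs\in\R^k$ and $\eta\in\R^m$. In particular, every signal in the range of $G$ is recovered exactly from its noiseless measurements in polynomial time.
\end{thm}
\begin{proof}
Combine Lemma \ref{lem:random} and Theorem \ref{thm:det}.
\end{proof}

\begin{remark}
The factor $r$ is necessary. Fix $x\ne0$. With probability at least $1-de^{-r/8}$, a quarter or more of the neurons of each layer are active at $x$. Then, almost surely, $G$ is linear near $x$ with rank $\min(k,\min_i\operatorname{tr}D_i)\ge r/4$. If $m<r/4$, two distinct signals therefore have the same measurements, whatever $A$ is.
\end{remark}

\begin{remark}
The noise may depend on $A$, $G$ and $\xs$. The theorem thus covers signals $y$ outside the range, with $A(y-G(\xs))$ counted as noise.
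\end{remark}

We have made no attempt to reduce the exponent $C_4$, which is very large. For noise independent of $A$, the result of \cite{cocola} gains a factor of order $\sqrt{k/m}$ under \eqref{eq:old}, and we do not prove an analogue. We also make no claim about gradient descent on the latent code. Finally, the long rounds use the contraction of angles by ReLU layers, so other activations may behave differently.

\appendix

\section{Roadmap}

Appendix \ref{app:count} proves Lemmas \ref{lem:schedule} and \ref{lem:count}, and Appendix \ref{app:det} proves Theorem \ref{thm:det}. Neither uses randomness of the weights. Appendix \ref{app:pair} follows one pair of inputs through Gaussian layers. Appendix \ref{app:random} deduces Lemma \ref{lem:random} by union bounds. Appendix \ref{app:example} gives an example.

\section{The schedule and the finite families}\label{app:count}

\begin{proof}[Proof of Lemma \ref{lem:schedule}]
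(i) There are $O(\log L)$ coarse rounds and $O(\log\log N)$ fine ones, and $g_T=O(\log L+\log N)$. Hence $g_T\omega_T\le rL^{C_3+C}$, and layer $d$ is admissible at every $t\le T$ by \eqref{eq:m}. The numerators in \eqref{eq:adm} at index $t$ are at most $2^{40}$ times those at index $t+1$. Indeed $\theta_t\le2\theta_{t+1}$ for coarse $t$, and $\theta_t(d+1)\le1$ for fine $t$. Since $K\ge2^{40}$ and $g_t\le g_{t+1}$, we get $j_t\le j_{t+1}$. All layers after $j_0$ have width at least $\omega_0>r$.

(ii) Suppose that $n_j>8R$. Then $j\ne0$, because $j=0$ would force $n_0=r$ by (i). Layer $j-1$ is not admissible, but it satisfies the second part of \eqref{eq:adm}. So it violates the first part. In a short round, $1+\theta(i-j+1)$ is at most $4$ for $i\le j'$, and at most $4(1+\theta'(i-j'))$ for $i>j'$. Therefore
\[
\frac1\omega<4^{40}\Big(\sum_{i=j}^{j'}\frac1{n_i}+\frac1{K\omega}\Big).
\]
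The claim follows when $K\ge2\cdot4^{40}$ and $8C_1\ge4^{41}$.

(iii) If $n_{j_T}<g_T\omega_T$ we are done. Otherwise the same reasoning gives $\sum_{i=j_T}^{d+1}1/n_i>2^{-40}/\omega_T$. The term $1/m$ is at most half of this bound, so some $n_i$ with $j_T\le i\le d$ is at most $2^{41}(d+1)\omega_T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
(i) Start at a layer of width $r$, at or before $j_0$. The hyperplanes of a later layer $i$ cut a space of dimension at most $r$ into at most $(n_i+1)^r$ closed cones, and the layer is linear on each. So the ranges of $G$ and of $G_{0,j_0}$ are each covered by $e^{rL}$ subspaces of dimension at most $r$. To form $\cU$, take a net of the unit sphere of each subspace in the second cover.

(ii) Measurability follows by induction. The choice of $C_3$ gives $\log|\cX_0|\le s_0/2$. In a coarse round there are at most $(C/\eps)^{9R}$ successors, by \eqref{eq:lattice}.

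In a fine round, $\tilde w''/\beta$ is an integer vector with at most $2N$ coordinates and $\ell_1$ norm at most $2\omega/L$. It takes at most $(4N+1)^{2\omega/L}\le e^{2\omega}$ values. Fix one. We have $p\perp h_{j'}$ and $\|p\|\le\|h_{j'}\|$. So if two successors are both within $\theta'$ of $u^*_{j'}$, their vectors $p$ are within $C\theta'\|h_{j'}\|$ of each other. By \eqref{eq:lattice} there are at most $C^{9R}$ such successors.

In all cases $\log|\cX_{t+1}|\le s_t/2+CR_t\log(1/\eps)$. This is at most $s_{t+1}/2$, because $s_{t+1}\ge Ks_t$ and $K$ is large.

(iii) Without the restriction on the distance, a fine round has at most $e^{2\omega}(C/\theta')^{9R}$ successors. The same volume bound gives
\begin{equation}\label{eq:N}
\log|\cN|\le CRg.
\end{equation}
The subspace $E_t$ is determined by $G$, $u_t$, and the coordinates of $\tilde w$ outside layer $d+1$. The possible values of those coordinates do not depend on $A$. Now multiply these counts over the $T$ rounds. Lemma \ref{lem:schedule}(iii) gives $\dim E_T\le CL\omega_T$.
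\end{proof}

\section{Consequences of the deterministic conditions}\label{app:det}

In the next two propositions we assume the Window Condition, take $(u_t,u^*)\in\cX_t$, and put $\Delta=\|o-u^*_{d+1}\|$. We use that normalization is $1$-Lipschitz outside the open unit ball.

\begin{prop}\label{prop:coarse}
In a coarse round with $\Delta\le2\theta_*^2$, we have $\|u_{t+1}-u^*_{j'}\|\le\theta'$.
\end{prop}
\begin{proof}
In a long round (W1) gives the bound $e^\eps\theta/1.1\le q\theta$. Consider a short round. Since $v\perp h_{j'}$ and $\|v\|\le1$,
\begin{equation}\label{eq:step}
\|u_{t+1}-u^*_{j'}\|^2\le\|\bar h_{j'}+c_1\theta v-u^*_{j'}\|^2\le\|\bar h_{j'}-u^*_{j'}\|^2-2c_1\theta\langle v,u^*_{j'}\rangle+c_1^2\theta^2.
\end{equation}

Suppose that $\|u-u^*\|>\theta/2$. By (W2b), $\gamma/\rho$ is within $4\eps\theta+4L^{40}\Delta\le5\eps\theta$ of $P_Vu^*_{j'}$. So (W2a) gives $\langle\bar\gamma,u^*_{j'}\rangle\ge(c_1-10\eps)\theta$. Also $\|P_Vu^*_{j'}\|\le2\theta$ by (W1), so $\langle v,u^*_{j'}\rangle\ge(c_1-12\eps)\theta\ge\frac34c_1\theta$. Then \eqref{eq:step} is at most $(e^{2\eps}-c_1^2/2)\theta^2\le q^2\theta^2$.

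Suppose instead that $\|u-u^*\|\le\theta/2$. For such pairs we include in (W1) the requirement that its bounds also hold with $\theta/2$ in place of $\theta$; Lemma \ref{lem:typical} establishes this form. The error is then at most $(e^\eps/2+c_1)\theta\le q\theta$.
\end{proof}

\begin{prop}\label{prop:fine}
In a fine round, $\dist(u_d^*,E_t)\le32\Delta+\theta^{1.07}$. If $\Delta\le\theta^{1.07}$, then also $\|u_{t+1}-u^*_{j'}\|\le\theta'$.
\end{prop}
\begin{proof}
Unbiased rounding of a coordinate $x$ has variance at most $\min(\beta^2,\beta|x|)$, and preserves $|x|$ in expectation. For any $w\in\cK$, condition (W3a) therefore gives
\[
\E\Psi\le3\theta^{-2.15-2\eps}\beta^2(9R+\omega/L)+\tfrac12\le1.
\]
So the rounding ends with $\Psi\le1$. As $\beta\sqrt{9R}\le1$, its result lies in $\cN$, and
\begin{equation}\label{eq:round}
\|M_i(\tilde w-w)\|\le\theta^{1.075}\qquad\text{for }i\in\{j',d,d+1\}.
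\end{equation}

Write $e_i=P_ih_i^*=P_i\delta_i$ and $\Delta'=\|h_{d+1}\|\Delta$. By (W1),
\[
\big\|\|h_{d+1}\|P_{d+1}o-e_{d+1}\big\|\le\Delta'+\|\delta_{d+1}\|^2/\|h^*_{d+1}\|\le\Delta'+\theta^{1.2}.
\]
The point $w^*$ of (W3b) thus has objective value at most $\Delta'+2\theta^{1.2}$. The computed point $w$ has value at most $\Delta'+3\theta^{1.2}$. Applying \eqref{eq:round} to both gives $\|M_{d+1}(\tilde w-\tilde w^*)\|\le2\Delta'+3\theta^{1.075}$. Now (W3c), (W3b) and \eqref{eq:round} yield
\begin{align}
\|M_d\tilde w-e_d\|&\le8\Delta'+14\theta^{1.075},\label{eq:atd}\\
\|M_{j'}\tilde w-e_{j'}\|&\le\theta^{-\eps}(2\Delta'+3\theta^{1.075})+2\theta^{1.075}.\label{eq:atj}
\end{align}
The vector $h_d^*-e_d$ is a multiple of $h_d$, and $\|h_{d+1}\|\le2\|h_d\|\le4\|h_d^*\|$. Dividing \eqref{eq:atd} by $\|h_d^*\|\ge\theta^\eps$ proves the first claim.

If $\Delta\le\theta^{1.07}$, then \eqref{eq:atj} is at most $\theta^{1.06}$. In particular $\|p\|\le\|h_{j'}\|$, so $p$ is not reset. Write $h^*_{j'}=\alpha h_{j'}+e_{j'}$, where $|\alpha-1|\le\theta^{1-2\eps}$. Then
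\[
\|h_{j'}+p-h^*_{j'}/\alpha\|\le\theta'\|h_{j'}\|/4+\theta^{1.06}+2\theta^{2-3\eps}\le\theta'\|h_{j'}\|.
\]
Both $h_{j'}+p$ and $h^*_{j'}/\alpha$ have norm at least $\|h_{j'}\|$. Normalizing them proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
By (R3) and the definition of $\hat y$, every listed subspace $E$ satisfies
\begin{equation}\label{eq:select}
\|\hat y-\ys\|\le4\dist(\ys,E)+4\|\eta\|.
\end{equation}
Taking $E=\{0\}$ settles the case $\ys=0$ and the second case of \eqref{eq:result}. So assume $\ys\ne0$ and $\|\eta\|\le L^{-C_4}\|\ys\|$.

Let $u^\circ$ be the normalization of $G_{0,j_0}(\xs)$, and let $u^*\in\cU$ approximate it. By (R1) their trajectories stay within $\theta_T^2/N$ of each other, so their directions stay within $\theta_T^2$. Condition (R1) also gives $\|\relu(A\ys)\|\ge\|\ys\|/6$. Hence
\[
\Delta=\|o-u^*_{d+1}\|\le12\|\eta\|/\|\ys\|+\theta_T^2\le2\theta_*^2.
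\]
One of the two runs starts with $(u_0,u^*)\in\cX_0$. By the two propositions, this run keeps $(u_t,u^*_{j_t})\in\cX_t$ until it reaches either $t=T$ or a fine round with $\Delta>\theta_t^{1.07}$.

In the latter case $\Delta\ge2\theta_T^2$, so $\Delta\le24\|\eta\|/\|\ys\|$. Proposition \ref{prop:fine} gives $\dist(\ys,E_t)\le34\Delta\|\ys\|$, and \eqref{eq:select} concludes the proof.

In the former case we show that $\ys\in E_T$, which suffices by \eqref{eq:select}. Let $\theta=\theta_T$ and $\tau_l=\theta^{0.9}/\sqrt{n_l}$. Let $h_l$ and $h_l^*$ be the trajectories of the pair $(u_T,u^*_{j_T})$. Rescale the trajectory of $u^\circ$ to a trajectory $h_l^\circ$ with $\|h_l^\circ-h_l^*\|\le\theta^2$. The preactivations of any two of these three trajectories differ by at most $2N\theta^{1-\eps}\le\tau_l$, since $\theta\le N^{-20}$.

A neuron that flips between $h$ and $h^\circ$ therefore lies in $\{a:|z_{l,a}|\le\tau_l\}$. This set is contained in $\{a:|z^*_{l,a}|\le2\tau_l\}$. By (R2) and (W1), the latter has at most $\max(\sigma,16\theta^{0.9-\eps}n_l)=\sigma\le|S_l|$ elements. So all flips lie in $S_l$. Identity \eqref{eq:expand}, applied to $h$ and $h^\circ$, now gives $h_d^\circ\in E_T$.
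\end{proof}

\section{One pair of inputs through Gaussian layers}\label{app:pair}

In this appendix layer $j$ is $(\theta,\omega,g)$-admissible, with $0<\theta\le3/2$, $g\ge1$ and $\omega\ge L/\eps_0$. Put $s=\eps_0g\omega$. The unit vectors $u,u^*\in\R^{n_j}$ are $\cF_j$-measurable, with $\|u-u^*\|\le\theta$. We call an event \emph{likely} if it fails with probability at most $CLe^{-s}$, conditionally on $\cF_j$. Standard facts on subexponential variables, nets and Gaussian matrices are in \cite{vershynin}.

For a standard Gaussian vector $a$ and nonzero $h,h^*$ at angle $\vartheta$, we have \cite{cho,hv}
\begin{equation}\label{eq:kernel}
2\,\E\big[\mathbf 1_{\langle a,h\rangle>0}\,\relu(\langle a,h^*\rangle)\,a\big]=\Big(1-\frac\vartheta\pi\Big)h^*+\frac{\sin\vartheta}\pi\|h^*\|\,\bar h.
\end{equation}
For integers $\kappa\ge1$, the product formulas for chi-square moments give
\begin{equation}\label{eq:chi}
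\E(\chi_f^2/f)^\kappa\le e^{\kappa^2/f},\qquad\text{and}\qquad\E(\chi_f^2/f)^{-\kappa}\le e^{C\kappa^2/f}\quad\text{if }\kappa\le f/4.
\end{equation}
We also use \emph{Gaussian conditioning}. Given $\cF_l$, where $l\ge j$, and given all $z_i$ with $i>l$, the matrices $W_iP_{i-1}$, $i>l$, are independent. Each has the law of $\widetilde W_iP_{i-1}$ with $\widetilde W_i$ a fresh copy of $W_i$.

\begin{lemma}\label{lem:chain}
Let $\kappa_i=(1+\theta(i-j))^{20}$. For $i>j$ let $Y_i$ be $\cF_i$-measurable. Suppose that, given $\cF_{i-1}$, it is the average of $n_i$ i.i.d.\ centered variables with subexponential norm at most $C\kappa_i$. With probability at least $1-3e^{-s}$,
\[
\max_l\Big|\sum_{j<i\le l}Y_i\Big|+\sum_{i>j}Y_i^2\le C\sqrt{\eps_0}\,g.
\]
\end{lemma}
\begin{proof}
Admissibility gives $\sum\kappa_i^2/n_i\le1/\omega$, and hence $n_i/\kappa_i\ge\omega$. So $\E[e^{\lambda Y_i}\mid\cF_{i-1}]\le e^{C\lambda^2\kappa_i^2/n_i}$ for $|\lambda|\le c\omega$. The maximal inequality for nonnegative supermartingales, with $\lambda=\pm c\sqrt{\eps_0}\,\omega$, bounds the first term. Since $s\le n_i$, Bernstein's inequality gives $\|Y_i\|_{L^{2s}}\le C\kappa_i\sqrt{s/n_i}$. Thus $\|\sum Y_i^2\|_{L^s}\le Cs/\omega=C\eps_0g$, and Markov's inequality bounds the second term.
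\end{proof}

\begin{lemma}\label{lem:typical}
Each of the following events is likely.
\begin{enumerate}
\item[(i)] The bounds (W1) hold, even with $\|u-u^*\|$ in place of $\theta$.
\item[(ii)] We have $f_i\ge n_i/4$ for all $i>j$, and the product of the ratios $2f_i/n_i$ over any interval of these layers lies in $[e^{-\eps g},e^{\eps g}]$.
\item[(iii)] For a given $l\ge j$ and a given $\cF_l$-measurable $v\in\R^{n_l}$, we have $\max_{i\ge l}\|\Lambda_{l,i}v\|\le e^{\eps g}\|v\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the ratios
\[
\frac{\|h_i\|^2}{\|h_{i-1}\|^2},\qquad\frac{\|h_i^*\|^2}{\|h_{i-1}^*\|^2},\qquad\frac{2(f_i+1)}{n_i},\qquad\frac{\|\delta_i\|^2}{\|\delta_{i-1}\|^2},\qquad\frac{\|\Lambda_{l,i}v\|^2}{\|\Lambda_{l,i-1}v\|^2}.
\]
Stop a sequence if its denominator, or one of the two trajectories, vanishes. The first three ratios have conditional mean $1$. The last two have conditional mean at most $1$, by \eqref{eq:kernel} and by symmetry. Each differs from its mean by a variable $Y_i$ as in Lemma \ref{lem:chain}, with subexponential norm at most $C$.

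Since $n_i\ge g\omega$, it is likely that all $|Y_i|\le1/4$ and that $\|W_i\delta_{i-1}\|\le2\|\delta_{i-1}\|$ for all $i$. Now use Lemma \ref{lem:chain}, the bound $\log(1+y)\le y$, and the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The partial sums of the logarithms of all five ratios are at most $C\sqrt{\eps_0}g$. For the first three they are also at least $-C\sqrt{\eps_0}g$. Replacing $f_i+1$ by $f_i$ costs at most $C/\omega$. This proves everything except the bound on $\phi_i=\|\bar h_i-u_i^*\|$.

For that bound, write $\phi_{i-1}=2\sin(\vartheta/2)$, $y=\relu(W_i\bar h_{i-1})$ and $y^*=\relu(W_iu^*_{i-1})$. Comparing derivatives on $[0,\pi]$ shows that $\sin\vartheta-\vartheta\cos\vartheta\ge\phi_{i-1}^3/3$. By \eqref{eq:kernel},
\[
\E\big[\|y-y^*\|^2\mid\cF_{i-1}\big]=\phi_{i-1}^2-\tfrac2\pi(\sin\vartheta-\vartheta\cos\vartheta)\le\phi_{i-1}^2(1-\phi_{i-1}/5).
\]
Also $\phi_i^2\le\|y-y^*\|^2/(\|y\|\|y^*\|)$. If some $\phi_i$ is zero, so are all later ones. Until then, apply Lemma \ref{lem:chain} to the centered part of $\|y-y^*\|^2/\phi_{i-1}^2$, and use the bounds on the norms. We get
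\[
\log\phi_i\le\log\phi_{i-1}-\phi_{i-1}/10+Z_i,
\]
where it is likely that all partial sums of the $Z_i$ are at most $\xi=C\sqrt{\eps_0}g$ in absolute value. The numbers $\psi_i=\phi_i\exp(-\sum_{j<l\le i}Z_l)$ then satisfy $1/\psi_i\ge1/\psi_{i-1}+e^{-\xi}/10$. Hence $\phi_i\le e^{2\xi}\phi_j/(1+\phi_j(i-j)/10)$. The right side increases with $\phi_j$, and $2\xi\le\eps g$.
\end{proof}

The next lemma shows that the Jacobian keeps track of the error across any number of layers, up to a scalar factor that decays polynomially.

\begin{lemma}\label{lem:corr}
Let $g=1$. Let $\vartheta_l$ be the angle between $h_l$ and $h_l^*$, and put $\rho_i=\prod_{l=j}^{i-1}(1-\vartheta_l/\pi)$. For a given $\cF_j$-measurable unit vector $v\perp u$, it is likely that for all $i\ge j$,
\[
\rho_i\ge e^{-3}(1+\theta(i-j))^{-20}\qquad\text{and}\qquad\big|\rho_i^{-1}\langle J_{j,i}v,h_i^*\rangle-\langle v,u^*\rangle\big|\le\eps\theta.
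\]
\end{lemma}
\begin{proof}
Put $v_i=J_{j,i}v$. By Lemma \ref{lem:typical}, it is likely that for all $i$,
\begin{equation}\label{eq:good}
\|h_i\|,\|h_i^*\|\in[\tfrac12,2],\quad\|v_i\|\le2,\quad\|\delta_i\|\le2\theta,\quad\phi_i\le\min\Big(\sqrt3,\frac{2\theta}{1+\theta(i-j)/10}\Big).
\end{equation}
For $\phi_l\le\sqrt3$ we have $1-\vartheta_l/\pi\ge e^{-\phi_l}$. Summing the bounds on $\phi_l$ over $l<i$ gives $\rho_i^{-1}\le e^3\kappa_i$.

Let $X_i=\langle v_i,h_i^*\rangle=\langle v_i,\delta_i\rangle$ and $y_i=D_iW_iv_{i-1}$. Since $v_i=P_iy_i$,
\[
X_i=\langle y_i,\delta_i\rangle-\langle y_i,h_i\rangle\langle h_i,\delta_i\rangle/\|h_i\|^2.
\]
Set $\mu_i=\E[\langle h_i,\delta_i\rangle\mid\cF_{i-1}]/\|h_{i-1}\|^2$, and define
\[
Y_i=\langle y_i,h_i\rangle,\qquad Y_i'=\langle h_i,\delta_i\rangle-\mu_i\|h_i\|^2,\qquad Y_i''=\langle y_i,\delta_i\rangle-(1-\vartheta_{i-1}/\pi)X_{i-1}.
\]
Given $\cF_{i-1}$, each is an average of $n_i$ i.i.d.\ variables. They are centered, by \eqref{eq:kernel} and $v_{i-1}\perp h_{i-1}$. Moreover,
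\begin{equation}\label{eq:tele}
\frac{X_i}{\rho_i}-\frac{X_{i-1}}{\rho_{i-1}}=\frac{Y_i''-\mu_iY_i}{\rho_i}-\frac{Y_i}{\rho_i}\cdot\frac{Y_i'}{\|h_i\|^2}.
\end{equation}

Let $I_i$ be the indicator that \eqref{eq:good} holds up to layer $i-1$. Both $I_i$ and $\rho_i$ are $\cF_{i-1}$-measurable. When $I_i=1$ we have $|\mu_i|\le4\theta$, and the summands of $Y_i,Y_i',Y_i''$ have subexponential norms at most $C,C\theta,C\theta$. So Lemma \ref{lem:chain} applies to the three sequences
\[
I_i(Y_i''-\mu_iY_i)/(\theta\rho_i),\qquad I_iY_i/\rho_i,\qquad I_iY_i'/\theta.
\]
Sum \eqref{eq:tele}, using the Cauchy--Schwarz inequality on the products. This gives $|X_i/\rho_i-X_j|\le C\sqrt{\eps_0}\,\theta\le\eps\theta$.
\end{proof}

\begin{lemma}\label{lem:subspace}
Consider a short round of the schedule and a given $\cF_j$-measurable $v\in\R^{n_j}$. It is likely that $\dist(J_{j,j'}v,V)\le\eps e^{-g}\|v\|$.
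\end{lemma}
\begin{proof}
If $V=\range J_{j,j'}$ there is nothing to prove. Otherwise all widths in $[j,j']$ exceed $8R$. Condition on $\cF_j$ and the $z_i$, and assume the event in Lemma \ref{lem:typical}(ii). Then $f_i-R\ge n_i/8$ for $j<i\le j'$, and each $V_i=J_{j,i}U$ has dimension $R$ almost surely.

Let $a_i=\dist(J_{j,i}v,V_i)$. The Gaussian map $P_iD_iW_i$ acts independently on $V_{i-1}$ and on the component of $J_{j,i-1}v$ orthogonal to $V_{i-1}$. Hence $a_i^2=(2/n_i)\chi^2_{f_i-R}\,a_{i-1}^2$, with independent chi-square variables.Apply \eqref{eq:chi} with $\kappa=\lceil\omega\rceil$. With probability at least $1-e^{-g\omega}$, the product of the ratios $\chi^2_{f_i-R}/(f_i-R)$ is at most $e^{33g}$. On this event, Lemma \ref{lem:schedule}(ii) gives
\[
a_{j'}^2\le e^{33g}\|v\|^2\prod_{j<i\le j'}\frac{2f_i}{n_i}e^{-R/n_i}\le\exp\big(34g-4^{-41}C_1g\big)\|v\|^2.
\]
The claim follows for large $C_1$.
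\end{proof}

\section{Proof of Lemma \ref{lem:random}}\label{app:random}

\subsection{The Range Condition}

Each bound $\|W_i\|\le N$ fails with probability at most $e^{-N}$. The rest of (R1) follows from Lemma \ref{lem:typical}(i) at $t=0$, with failure probability at most $CL|\cU|e^{-s_0}$.

Given $\cF_{l-1}$, the entries of $W_lu^*_{l-1}$ are independent, and each lies in $[-\tau,\tau]/\sqrt{n_l}$ with probability at most $\tau$. If (R2) fails for $u^*$ and $l$, then for some integer $a>\sigma$ at least $a$ entries lie in this interval with $\tau=a/(8n_l)$. This has probability at most $\sum_{a>\sigma}(e/8)^a\le2e^{-\sigma}$. We take a union bound over $l$ and $\cU$.

The families $\mathcal E$ and $\mathcal R$ are independent of $A$. For a fixed subspace of dimension at most $cm$, the inequalities in (R3) fail with probability at most $2e^{-cm}$. By Lemma \ref{lem:count} and the choice of $C_3$ and $C_4$, the Range Condition fails with probability at most $e^{-rL}/2$.

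\subsection{The Window Condition}

Fix $t$, condition on $\cF_j$ with $j=j_t$, and fix $(u,u^*)\in\cX_t$. We show that, with probability at most $CNLe^{-s}$, condition (R2) holds while one of (W1)--(W3) fails for this pair. By Lemma \ref{lem:count}(ii), the sum of these probabilities over all pairs and all $t$ is at most $\sum_tCNLe^{-s_t/2}\le e^{-rL}/2$. This will finish the proof. Condition (W1), including the form used in Proposition \ref{prop:coarse}, is Lemma \ref{lem:typical}(i).

\paragraph{Proof of (W2a).} We have $\theta/2<\|u-u^*\|\le\sqrt2$, so $\|P_ju^*\|\ge\theta/3$. Let $v$ be the normalization of $P_ju^*$. The round is short, so Lemma \ref{lem:corr} gives
\[
\langle J_{j,j'}v,h^*_{j'}\rangle\ge\rho^\circ\theta/4,\qquad\rho^\circ=e^{-3}2^{-20}.
\]
By Lemma \ref{lem:subspace}, the vector $(I-P_V)J_{j,j'}v$ has norm at most $\eps$. It is orthogonal to $h_{j'}$, so its inner product with $h^*_{j'}$ is at most $\eps\|\delta_{j'}\|\le2\eps\theta$. Both $\|J_{j,j'}v\|$ and $\|h^*_{j'}\|$ are at most $2$. Hence $\|P_Vu^*_{j'}\|\ge\rho^\circ\theta/20\ge c_1\theta$.

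\paragraph{Proof of (W2b).} Condition on $\cF_{j'}$, on the event $\|\bar h_{j'}-u^*_{j'}\|\le e^\eps\theta$. Layer $j'$ is $(e^\eps\theta,2^{-40}K\omega,1)$-admissible. Apply Lemmas \ref{lem:typical} and \ref{lem:corr} with these parameters to the pair $(\bar h_{j'},u^*_{j'})$, and to each $v$ in a $\frac12$-net of the unit sphere of $V$. The failure probability is at most
\[
CL\,5^{8R}\exp(-2^{-40}\eps_0K\omega)\le CLe^{-s},
\]
because $K$ is chosen after $C_1$. Put $\rho=\rho_{d+1}/\|G_{j',d+1}(u^*_{j'})\|$. This number does not depend on $v$, and $\rho\ge L^{-40}$. On the net we have
\[
\|J_{j',d+1}v\|\le2,\qquad|\rho^{-1}\langle J_{j',d+1}v,u^*_{d+1}\rangle-\langle v,u^*_{j'}\rangle|\le2\eps\theta.
\]
Passing from the net to the sphere at most doubles both bounds.

\paragraph{Proof of (W3a).} Each nonzero column of $M_i$ is $J_{l,i}$ applied to an $\cF_l$-measurable unit vector. There are at most $3N$ such vectors. Apply Lemma \ref{lem:typical}(iii), recalling that $e^{\eps g}=\theta^{-\eps}$.

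\paragraph{Proof of (W3b).} For $l>j$ put $\tau_l=\theta^{0.9}/\sqrt{n_l}$, and let
\[
B_l=\{a:|(W_l\delta_{l-1})_a|>\tau_l\},\qquad Z_l=\{a:|z^*_{l,a}|\le2\tau_l\}.
\]
Condition on $\cF_{l-1}$, on the event $\|\delta_{l-1}\|\le\theta^{1-\eps}$. The neurons then belong to $B_l$ independently, each with probability at most $2\exp(-\theta^{-0.198}/4)$. As $\log N\le\theta^{-\eps}$, the event $|B_l|\ge a$ has probability at most $\exp(-a\theta^{-0.18})$ for each integer $a\ge1$. Except with probability $e^{-s}$,
\begin{equation}\label{eq:B}
|B_l|\le\theta^{0.18}s\le\theta^{0.179}\omega.
\end{equation}

Let $w_l^*$ be the restriction of $\nu_l$ to $S_l\cup B_l$, and let $\nu_l^0=\nu_l-w_l^*$. By \eqref{eq:flip}, every neuron in the support of $\nu_l^0$ lies in $Z_l$ and has $|z_{l,a}|\le\tau_l$ and $|\nu_{l,a}|\le\tau_l$. By (R2) and (W1), one of two cases holds.
\begin{itemize}
\item We have $|Z_l|\le16\theta^{0.9-\eps}n_l$. Then $\|\nu_l^0\|\le4\theta^{1.35-\eps}$.
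\item We have $|Z_l|\le\sigma$. Then $\{a:|z_{l,a}|\le\tau_l\}\subset Z_l\cup B_l$ has at most $|S_l|$ elements, by \eqref{eq:B}. It is therefore contained in $S_l$, and $\nu_l^0=0$.
\end{itemize}
Complete $w^*$ with the component $v^*=P_VJ_{j,j'}\delta_j$. By \eqref{eq:expand}, for $i\ge j'$,
\[
P_ih_i^*-M_iw^*=J_{j',i}(I-P_V)J_{j,j'}\delta_j+\sum_{j<l\le i}J_{l,i}\nu_l^0.
\]
The vector $(I-P_V)J_{j,j'}\delta_j$ is $\cF_{j'}$-measurable, and has norm at most $\theta^2$ by Lemma \ref{lem:subspace}. Each $\nu_l^0$ is $\cF_l$-measurable. So Lemma \ref{lem:typical}(iii) bounds the right side by $\theta^{2-\eps}+4(d+1)\theta^{1.35-2\eps}\le\theta^{1.2}$.

It remains to check that $w^*\in\cK$. We have $\|\nu_l\|\le\|W_l\delta_{l-1}\|\le2\theta^{1-\eps}$, and $\|v^*\|\le\theta^{1-\eps}$ by Lemma \ref{lem:typical}(iii). Thus $\|(w^*)'\|\le1$. By \eqref{eq:B},
\[
\|(w^*)''\|_1\le\sum_{l>j}|B_l|^{1/2}\|\nu_l\|\le\theta^{1.087}\sqrt\omega\le\beta\omega/L.
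\]

\paragraph{Proof of (W3c).} Condition on $\cF_{j'}$ and on all the $z_i$, and assume the event in Lemma \ref{lem:typical}(ii). This determines $\cN$ and $M_{j'}$. Fix $w\in\cN-\cN$ and let $y_i=M_iw$. Then $y_i\perp h_i$, and
\[
y_i=P_iD_iW_iy_{i-1}+P_iw_i\qquad(i>j').
\]
Given the earlier layers, the second term is fixed. The first is a centered Gaussian vector with squared norm $(2/n_i)\|y_{i-1}\|^2\chi^2_{f_i}$. By Anderson's inequality \cite{anderson}, translating a centered Gaussian vector stochastically increases its norm.

For the first bound in (W3c) we may assume $y_{j'}\ne0$. For integers $1\le\kappa\le Kg\omega/16$, estimate \eqref{eq:chi} and the admissibility of $j'$ give
\[
\E\Big(\frac{\|y_{j'}\|}{\|y_{d+1}\|}\Big)^{2\kappa}\le\prod_{i>j'}\Big(\frac{n_i}{2f_i}\Big)^\kappa e^{C\kappa^2/n_i}\le\exp\Big(\eps g\kappa+\frac{C\kappa^2}{K\omega}\Big).
\]
Take $\kappa=\lfloor c\eps Kg\omega\rfloor$. By Markov's inequality, $\|y_{j'}\|\le e^{\eps g}\|y_{d+1}\|$ except with probability $\exp(-c\eps^2Kg^2\omega)$.

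For the second bound, apply Anderson's inequality to the last layer alone. Since $f_{d+1}\ge m/4$, we get $\|y_d\|\le4\|y_{d+1}\|$ except with probability $e^{-cm}$.

By \eqref{eq:N}, $\log|\cN-\cN|\le CC_1g^2\omega$. For large $K$ and $C_4$, the union bound over $w$ leaves a failure probability of at most $e^{-s}$. \qed

\section{An example of a gradually growing network}\label{app:example}

Let
\[
n_i=r\,2^{\lfloor i/3\rfloor}\quad(1\le i\le d),\qquad r\le k\le n.
\]
The width doubles every three layers. Only about $r/2$ neurons of the first layer are active at a typical input, so the latent code cannot be identified even from $G(\xs)$ itself. No layer is more than twice as wide as its predecessor. Hence \eqref{eq:old} fails, and it still fails if any hidden layer is taken as the input.

Here $d=O(\log n)$ and $N=O(n)$, so $L=O(\log^2n)$. Theorem \ref{thm:main} recovers every output of this network from $r\cdot\mathrm{polylog}(n)$ measurements. The same bound holds if $O(\log n)$ further layers, of any widths polynomial in $n$, are inserted anywhere before the output.

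\end{document}
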